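# Hubs and the degree condition of GGMselect

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk bounds of the GGMselect procedure for Gaussian graphical models need no eigenvalue assumption, but they require all degrees to be below $n/(2\log p)$. We ask which graphs really need this condition. The answer depends on the *width* of a node, a treewidth of the connections between its neighbours. At a node of degree $d\le p^{1/2-\epsilon}$ and width $w\le n/12$, the minimax prediction risk is of order $\frac{d\log p}{n}\exp\big(C\frac{w\log p}{n}\big)$, even when $d$ is much larger than $n$. The neighbourhood step of GGMselect attains this rate adaptively. A greedy family of candidates attains it up to a logarithm, at a computational cost $p^{O(w)}$. Conversely, in every graph where the width of a node exceeds a fixed power of $n$, no estimator has a bounded relative risk at this node, even if the graph is known.

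## 1. Introduction

Gene regulation networks are sparse on average, but they often contain hubs, such as transcription factors acting on many targets. A hub can have more neighbours than there are experiments. It is therefore useful to know whether hubs are an intrinsic obstacle to estimation.

We observe an $n$-sample of a vector $(X_1,\dots,X_p)$ with law $\mathcal N(0,\Sigma)$, where $\Sigma$ is non-singular. The graph $G_\Sigma$ joins $a$ and $b$ when $(\Sigma^{-1})_{ab}\neq0$. We write $\theta_a\in\mathbb R^p$ for the coefficients of the regression of $X_a$ on the other variables, $\sigma_a^2$ for its residual variance and $d_a$ for the degree of $a$. Estimators of $\theta_a$ have a zero $a$-th coordinate, and they are assessed by

$$R_a(\tilde\theta_a)=\mathbb E\|\Sigma^{1/2}(\tilde\theta_a-\theta_a)\|^2,\qquad \mathrm{MSEP}(\tilde\theta)=\sum_aR_a(\tilde\theta_a).$$

Giraud, Huet and Verzelen [10], building on [9], bound the MSEP of GGMselect. When the candidate graphs include $G_\Sigma$, their bound is of order

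$$\frac{\log p}{n}\sum_a(d_a+1)\sigma_a^2, \tag{1}$$

plus a residual term proportional to $\mathrm{tr}(\Sigma)$. They need degrees below about $n/(2\log p)$, and they argue from sparse regression that larger degrees are out of reach. Indeed, Verzelen [19] shows that the minimax risk of a $d$-sparse regression with Gaussian design is of order $\sigma^2\frac{d\log (p/d)}{n}\exp\big(C\frac{d\log (p/d)}{n}\big)$. His least favourable design has independent covariates, however, so its graph is a *clique* on the response and its predictors. This leaves open whether the blow-up is caused by the number of neighbours or by the way they are connected.

Earlier results do not settle the question. One group of works treats hubs through dedicated penalties [17, 18], with guarantees in [17] under bounded eigenvalues. A second group avoids eigenvalue conditions but works with $n\gtrsim d\log p$. In particular, Kelner, Koehler, Meka and Moitra [13] analyse greedy selection for attractive and walk-summable models. They bound the conditional variance after one greedy step and obtain the prediction rate $\sqrt{d\log p/n}$. Finally, Kelner, Koehler, Meka and Rohatgi [14] show that the treewidth of the design governs the success of the preconditioned Lasso. Their upper bound needs a known graph and $n$ larger than the sparsity, and their lower bound concerns one class of algorithms.

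We attach to each node a width $w_a\le d_a$, which equals $1$ for the centre of a star and $d_a$ in a clique. We prove that

- (i) the minimax risk is linear in the degree, and only the width enters the exponential;
- (ii) the width also replaces the degree in the exponent of the computational cost;
- (iii) a large width is an obstruction in *every* graph, for every estimator.

Section 2 describes the procedure, Section 3 states the results and Section 4 contains the proofs.

*Notations.* We assume throughout that $p\ge n\ge12$. We set $\Gamma=\{1,\dots,p\}$ and $\lambda=\log(p)/n$. The $n\times p$ data matrix is $\mathbf X$, with columns $\mathbf X_a$. The set of neighbours of $a$ is $\mathrm{ne}(a)$, the canonical basis of $\mathbb R^p$ is $(e_b)$, and $\|u\|_\Sigma^2=u^T\Sigma u$. Given $a$ and $S\subset\Gamma\setminus\{a\}$, we write $\beta_S\in\mathbb R^p$ for the coefficients of the regression of $X_a$ on $X_S$, and $v_S=\mathrm{Var}(X_a|X_S)$. The least-squares estimator of $\beta_S$ is $\hat\beta_S$, and $\mathrm{RSS}_S=\|\mathbf X_a-\mathbf X\hat\beta_S\|^2$. The letter $L$ denotes universal constants and $L_K$ constants depending only on $K$. They may change between occurrences.

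## 2. Estimation procedure

### 2.1. Selection procedure

Fix a node $a$ and a constant $K>1$. Let $\widehat{\mathcal F}$ be a possibly data-driven family of subsets of $\Gamma\setminus\{a\}$ of size at most $n/4$. We take $\tilde\theta_a=\hat\beta_{\widehat S}$, where $\widehat S$ minimizes over $\widehat{\mathcal F}$ the criterion

$$\mathrm{Crit}(S)=\mathrm{RSS}_S\,\big(1+Ky_{|S|}\big).$$

Here $y_s\ge0$ is defined by

$$\mathbb E\,(U-y_sV)_+=\Big[(s+1)\tbinom{p-1}{s}\Big]^{-1}, \tag{2}$$

with $U\sim\chi^2_{s+1}$ and $V\sim\chi^2_{n-s-1}$ independent. In the notation of [10], $Ky_s=\mathrm{pen}(s)/(n-s)$, so this is exactly the nodewise criterion of GGMselect, with the penalty of [2]. We do not symmetrize the selected neighbourhoods: many nodes may select a hub which selects only a few of them.

### 2.2. Families of candidate neighbourhoods

**Exhaustive family.** For an integer $1\le D\le n/4$, the family $\mathcal F_D$ consists of all sets of size at most $D$. The resulting $\widehat S$ is the neighbourhood computed in the first step of the quasi-exhaustive algorithm of [10].

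**Greedy family.** For an integer $1\le r\le n/4$, set $S_0=\emptyset$. Let $S_{k+1}$ minimize $\mathrm{RSS}$ among the sets $S_k\cup B$ with $B\in\mathcal F_r$. We define

$$\widehat{\mathcal F}^{\,\rm gr}_r=\mathcal F_r\cup\{S_k:\ k\le n/(4r)\}.$$

*Complexity.* The first family needs at most $p^D$ least-squares fits per node, and the second at most $np^r$.

## 3. Theoretical results

### 3.1. The width of a node

A *local decomposition* of a graph $G$ at $a$ is a tree $T$ whose vertices carry sets $B_t\subset\Gamma\setminus\{a\}$, called bags. Their union $H$ must satisfy the following conditions.

- **(D1)** $\mathrm{ne}(a)\subset H$.
- **(D2)** For each $b\in H$, the set $T_b=\{t:b\in B_t\}$ is connected in $T$.
- **(D3)** If two nodes of $H$ are joined in $G-a$ by a path with no inner node in $H$, for instance by an edge, then they lie in a common bag.

The *width* $w_a(G)$ is the smallest possible size of the largest bag. For $d_a\geq1$, the number $w_a(G)-1$ is known in graph theory as the torso treewidth, or focused treewidth, of the pair $(G-a,\mathrm{ne}(a))$; see [7, 12]. We write $w_a=w_a(G_\Sigma)$.

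The width can only decrease when edges are deleted. It is at most $d_a$, and at most the treewidth of $G$ plus one. It can be much smaller than both. If deleting $k$ nodes from $G-a$ leaves no path between two neighbours of $a$, then $w_a\le k+1$, however complex the rest of the graph is.

Our upper bounds rest on the following property of the *inverse* conditional variance.

**Proposition 3.1.** *Let $s$ be an integer with $3w_a\le s<d_a$. For every $S\subset\Gamma\setminus\{a\}$, there is a set $B\subset\Gamma\setminus\{a\}$ of size at most $s$ such that*

$$\frac1{v_{S\cup B}}-\frac1{v_S}\ \ge\ \frac{s}{18\,d_a}\Big(\frac1{\sigma_a^2}-\frac1{v_S}\Big).$$

*In particular, some set $B$ of size at most $s$ satisfies $v_B\le18\,(d_a/s)\,\sigma_a^2$.*

The set $B$ need not consist of neighbours of $a$. The factor $d_a/s$ is optimal, as shown by the star $X_b=X_a+\xi_b$ with i.i.d. noises and $\mathrm{Var}(X_a)\to\infty$. The inequality plays the role of the submodularity ratio of Das and Kempe [5], with a constant that depends only on the graph.

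### 3.2. A risk bound without degree condition

**Theorem 3.2.** *Assume that $\widehat{\mathcal F}\supset\mathcal F_D$ and $3w_a\le D$. Then*

$$R_a(\tilde\theta_a)\le L_K\,\sigma_a^2\Big[(d_a+1)\frac{\log p}{n}+\frac{d_a}{D}\mathbf 1_{d_a>D}\Big]\,p^{18w_a/n}.$$

For $D=\lfloor n/4\rfloor$ the first term in the bracket absorbs the second, which gives the next statement.

**Corollary 3.3.** *Take $\widehat{\mathcal F}=\mathcal F_{\lfloor n/4\rfloor}$ at every node. If $\max_aw_a\le n/(12\vee\log p)$, then*

$$\mathrm{MSEP}(\tilde\theta)\le L_K\,\frac{\log p}{n}\sum_a(d_a+1)\sigma_a^2.$$

Any graph $G_\Sigma$ satisfying the degree condition of [10] satisfies this width condition. The bound (1) thus extends to graphs with degrees up to $p-1$, and it holds without a residual term.

When $d_a\log p>n$, the bound at $a$ exceeds $\sigma_a^2$, so it does not give consistency at the hub itself. It says that a hub costs no more per edge than any other node. Under the width condition, the mean of the relative risks $R_a/\sigma_a^2$ tends to zero as soon as $(\bar d+1)\log p=o(n)$, where $\bar d$ is the *average* degree.

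### 3.3. Minimax risk

Let $\mathcal R(d,w)$ be the infimum over all estimators of the supremum of $R_a/\sigma_a^2$ over all $\Sigma$ with $d_a\le d$ and $w_a\le w$.

**Theorem 3.4.** *For integers $d,w$ with $1\le w\le d\wedge(n/12)$ and $p\ge400d^2$,*

$$\frac{d\log(p/d^2)}{192\,n}\Big(\frac p{d^2}\Big)^{w/(24n)}\ \le\ \mathcal R(d,w)\ \le\ L\,\frac{d\log p}{n}\,p^{18w/n}.$$

For $d\le p^{1/2-\epsilon}$, both sides have the form

$$C_1\,\frac{d\log p}{n}\,\exp\Big(C_2\,\frac{w\log p}{n}\Big),$$

with positive constants depending only on $\epsilon$. The case $w=d$ is the rate of [19]. The theorem separates the two roles that the sparsity plays in that rate, and it allows $d\gg n$. The estimator of Corollary 3.3 attains the upper bound without knowing $d$ or $w$.

### 3.4. Risk of the greedy family

**Theorem 3.5.** *Take $\widehat{\mathcal F}=\widehat{\mathcal F}^{\,\rm gr}_r$ and assume that $3w_a\le r$. Then*

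$$R_a(\tilde\theta_a)\le L_K\,\sigma_a^2\,(d_a+1)\frac{\log p}{n}\;p^{18w_a/n}\,\log\Big(e+\frac{n}{(d_a+1)\log p}\Big).$$

The last factor is bounded when $d_a\ge n/(2\log p)$. For hubs of bounded width, the minimax rate is therefore attained in polynomial time, with no knowledge of the graph and no further condition on $\Sigma$.

### 3.5. A lower bound for each graph

The triangular grid $\Delta_m$ has vertices $(i,j)$ for $1\le i\le j\le m$. Its edges are those of the triangles $\{(i,j),(i,j-1),(i+1,j)\}$ with $i<j$, and its base consists of the vertices $(i,i)$. We say that $a$ *roots* $\Delta_m$ in $G$ if there are disjoint connected sets $Z_{ij}\subset\Gamma\setminus\{a\}$ such that each $Z_{ii}$ contains a neighbour of $a$, and sets indexed by adjacent vertices of $\Delta_m$ are joined by an edge.

**Theorem 3.6.** *Assume that $a$ roots $\Delta_{2n}$ in $G$, and let $0<\eta\le1/2$. For every estimator $\hat\beta$, possibly depending on $G$ and $\eta$, there is a non-singular $\Sigma$ such that*

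$$G_\Sigma\subset G,\qquad \Sigma_{aa}\le2,\qquad \sigma_a^2=\eta,\qquad R_a(\hat\beta)\ge1/10.$$

*There is a universal constant $C$ such that the assumption holds whenever $w_a(G)\ge n^C$.*

Hence, for every graph $G$, the minimax relative risk at $a$ over $\{\Sigma:G_\Sigma\subset G\}$ is finite if $12w_a(G)\le n$, and infinite if $w_a(G)\ge n^C$.

As an example, join $a$ to the base of $\Delta_{2n}$. Then $w_a\le2n$, so the condition $w_a\le n/12$ is sharp up to a constant, even for a known planar graph. All other nodes have degree at most $6$, and by planarity the maximum likelihood estimator exists from four observations [11]. Thus the width cannot be replaced by the average degree, the clique size or the maximum likelihood threshold.

### 3.6. Summary

For prediction, the degree condition of [10] can be replaced by a width condition, and a width condition is necessary graph by graph. Three gaps remain. The graph-by-graph threshold is located only up to a polynomial, the minimax lower bound needs $p\ge400d^2$, and the greedy family loses a logarithm at nodes of small degree. We make no claim about exact recovery of $G_\Sigma$.

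## 4. Proofs

We fix $a$ and write $\sigma^2=\sigma_a^2$. Except in Section 4.3, we also write $d=d_a$ and $w=w_a$. The vector $\varepsilon=\mathbf X_a-\mathbf X\theta_a$ has law $\mathcal N(0,\sigma^2I_n)$ and is independent of the columns $\mathbf X_b$, $b\ne a$. The lemmas are proved in Section 4.6.

### 4.1. Proof of Proposition 3.1

For $A\subset\Gamma\setminus\{a\}$, set $\omega_A=(e_a-\beta_A)/v_A$. This is the $a$-th column of the inverse covariance matrix of $X_{A\cup\{a\}}$, completed by zeros. The vector $\Sigma\omega_A$ equals $1$ at $a$ and $0$ on $A$. Hence, for $A'\subset A$,

$$\|\omega_A-\omega_{A'}\|_\Sigma^2=(\omega_A-\omega_{A'})_a=1/v_A-1/v_{A'}. \tag{3}$$

**Lemma 4.1.** *Take a rooted local decomposition of $G_\Sigma$ at $a$. Let $C_t$ be the intersection of $B_t$ with the bag of the parent of $t$, with $C_t=\emptyset$ at the root. For every $S\subset\Gamma\setminus\{a\}$, the vectors $u_t=\omega_{S\cup B_t}-\omega_{S\cup C_t}$ satisfy $\sum_tu_t=\omega_{\Gamma\setminus\{a\}}-\omega_S$.*

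**Lemma 4.2.** *If $3w\le s<d$, there is a local decomposition with at most $18d/s$ bags, each of size at most $s$.*

Apply Lemma 4.1 to the decomposition of Lemma 4.2 and read the $a$-th coordinate:

$$\frac1{\sigma^2}-\frac1{v_S}=\sum_t\Big(\frac1{v_{S\cup B_t}}-\frac1{v_{S\cup C_t}}\Big)\le\frac{18d}{s}\max_t\Big(\frac1{v_{S\cup B_t}}-\frac1{v_S}\Big).$$

This is the first claim. For $S=\emptyset$ it gives $1/v_B\ge s/(18d\sigma^2)$, since $s/(18d)\le1$. ∎

### 4.2. Proof of Theorem 3.2

We write $s=|S|$ and $q_s=(n-s-1)/2$. For $s\le n/4$ we have $n/3\le q_s\le n/2$.

**Lemma 4.3.** *For $0\le s\le n/4$, we have $(1+y_s)^{q_s}\ge\binom{p-1}{s}$ and $y_s\le2(e^{6s\lambda}-1)$.*

Let $\widehat C=\mathrm{Crit}(\widehat S)$ and $\ell_S=\|\hat\beta_S-\theta_a\|_\Sigma^2$. We first prove that, for any family $\widehat{\mathcal F}$,

$$R_a(\tilde\theta_a)\le\frac{L_K}{n}\Big[(\mathbb E\widehat C-n\sigma^2)_++\sigma^2\log n+\frac{(\mathbb E\widehat C^3)^{1/3}}{n}\Big]. \tag{4}$$

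Sums and maxima run over all $S$ with $s\le n/4$.

#### 4.2.1. Bound on the empirical loss

This step follows [2]. Set $g_S=\mathbf X(\hat\beta_S-\theta_a)$. Choose a space of dimension $s+1$, depending only on $(\mathbf X_b)_{b\neq a}$, that contains $\mathbf X\theta_a$ and the columns indexed by $S$. Let $\sigma^2U_S$ and $\sigma^2V_S$ be the squared norms of the projections of $\varepsilon$ on this space and on its orthogonal complement. The pair $(U_S,V_S)$ has the law used in (2).

With $\kappa=\sqrt K$, the quantity $\mathrm{RSS}_S=\|\varepsilon-g_S\|^2$ satisfies

$$\mathrm{RSS}_S\ge\sigma^2V_S,\qquad \mathrm{RSS}_S\ge\|\varepsilon\|^2+(1-1/\kappa)\|g_S\|^2-\kappa\sigma^2U_S.$$

Setting $W=\sum_S(U_S-y_sV_S)_+$, we deduce

$$\Xi:=(1-1/\kappa)\|g_{\widehat S}\|^2+(K-\kappa)\,y_{|\widehat S|}\mathrm{RSS}_{\widehat S}\ \le\ \widehat C-\|\varepsilon\|^2+\kappa\sigma^2W. \tag{5}$$

By (2), $\mathbb EW=\sum_{s\le n/4}(s+1)^{-1}\le\log n$.

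#### 4.2.2. Bound on the ratio of the loss to the criterion

Set $Q_S=\mathrm{RSS}_S/v_S$ and $F_S=\|\hat\beta_S-\beta_S\|_\Sigma^2/v_S$. By standard Gaussian regression theory, these variables are independent, $Q_S\sim\chi^2_{n-s}$, and $F_S$ is distributed as a ratio $\chi^2_s/\chi^2_{n-s+1}$ of independent variables. Since $\ell_S=v_S(1+F_S)-\sigma^2$,

$$\ell_S\le Z\,\frac{\mathrm{Crit}(S)}{n},\qquad\text{where}\quad Z=\max_S\frac{n(1+F_S)}{Q_S(1+y_s)}. \tag{6}$$

Let $q=q_s$. An independent $\chi^2_{n+1}$ variable divided by $1+F_S$ has law $\chi^2_{n-s+1}$. Jensen's inequality then gives $\mathbb E(1+F_S)^q\le(n+1)^q\,\mathbb E(\chi^2_{n-s+1})^{-q}$.

In terms of Euler's Gamma function, $\mathbb E(\chi^2_k)^{-q}=2^{-q}\Gamma(k/2-q)/\Gamma(k/2)$. By Stirling's formula, this is at most $(L/n)^q$ for $k=2q+1$ and for $k=2q+2$. Hence $\mathbb E[n(1+F_S)/Q_S]^q\le L_1^q$ for a universal $L_1$. Markov's inequality and Lemma 4.3 yield, for $t\ge L_1$,

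$$\mathbb P(Z>t)\le\sum_{s\le n/4}(L_1/t)^{q_s}\le(2L_1/t)^{n/3}.$$

As $n/3\ge4$, we obtain $\mathbb EZ^3\le L$ and $\mathbb P(Z>4L_1)\le2^{-n/3}$.

#### 4.2.3. Proof of (4)

Call $S$ *small* if $\binom{p-1}{s}\le e^{n/100}$. The smallest singular value of an $n\times k$ standard Gaussian matrix exceeds $\sqrt n-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$ [6]. The span of $\theta_a$ and $(e_b)_{b\in S}$ has dimension at most $n/3$. Taking $t=\sqrt n/5$, we get $\ell_S\le25\|g_S\|^2/n$ with probability at least $1-e^{-n/50}$.

Let $\mathbb B$ be the event that this holds for all small $S$ and that $Z\le4L_1$. Then
$$\mathbb P(\mathbb B^c)\le ne^{-n/100}+2^{-n/3}\le L/n^3.$$

If $S$ is not small, Lemma 4.3 gives $y_s\ge1/50$, so $\mathrm{Crit}(S)\le(50+K)\,y_s\mathrm{RSS}_S$. Together with (6), this shows that $\ell_{\widehat S}\le L_K\Xi/n$ on $\mathbb B$, whether $\widehat S$ is small or not. Moreover, (6) and Hölder's inequality give

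$$\mathbb E[\ell_{\widehat S}\mathbf 1_{\mathbb B^c}]\le n^{-1}\big(\mathbb EZ^3\;\mathbb E\widehat C^3\;\mathbb P(\mathbb B^c)\big)^{1/3}\le Ln^{-2}(\mathbb E\widehat C^3)^{1/3}.$$

Taking expectations in (5) completes the proof of (4).

#### 4.2.4. Conclusion

For a fixed $S\in\mathcal F_D$, we have $\widehat C\le v_SQ_S(1+Ky_{|S|})$. Since $n\le p$, (4) gives

$$R_a(\tilde\theta_a)\le L_K\big(v_S-\sigma^2+y_{|S|}v_S+\sigma^2\lambda\big).$$

If $d=0$, take $S=\emptyset$. Otherwise set $s=3w\vee(D\wedge\lfloor1/\lambda\rfloor)$, so that $3w\le s\le D$ and $e^{6s\lambda}\le e^6p^{18w/n}$.

- If $d\le s$, take $S=\mathrm{ne}(a)$. Then $v_S=\sigma^2$ and $y_d\le12d\lambda e^{6s\lambda}$.
- If $d>s$, take for $S$ the set given by the last claim of Proposition 3.1. Then $(1+y_{|S|})v_S\le36\,e^{6s\lambda}\sigma^2d/s$. Either $s=D<d$, or $s\ge1\vee\lfloor1/\lambda\rfloor$, in which case $1/s\le2\lambda$.

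The theorem follows in each case. ∎

### 4.3. Proof of Theorem 3.4

The upper bound is Theorem 3.2 with $K=2$ and $D=\lfloor n/4\rfloor$. For the lower bound, we bound a posterior mean by a second moment computation, in the manner of [1].

#### 4.3.1. The prior

Set $\pi=p/d^2\ge400$, $J=\lfloor d/w\rfloor$ and $M=\lfloor(p-1)/d\rfloor\ge p/(2d)$. Define $\rho\in(0,1)$ by $(1-\rho^2)^{-1}=\pi^{w/(12n)}$, and let $R=J\rho^2/(1-\rho^2)$.

In $\Gamma\setminus\{a\}$, fix $Jw$ disjoint groups of $M$ nodes, arranged in $J$ blocks of $w$ groups. Pick one node uniformly in each group, independently. Let $u_j$ be $w^{-1/2}$ times the indicator vector of the nodes picked in block $j$. Given the picks, let $X_a\sim\mathcal N(0,1)$ and

$$X_{-a}\,|\,X_a\sim\mathcal N(\mu X_a,\Lambda),\qquad\mu=\rho\sum_ju_j,\qquad\Lambda=I-\rho^2\sum_ju_ju_j^T.$$

The graph consists of isolated nodes and of $J$ cliques of size $w+1$ sharing only $a$. Thus $d_a\le d$ and $w_a\le w$. Also $1/\sigma^2=1+\mu^T\Lambda^{-1}\mu=1+R$.

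The loss of a vector $\beta$ is $1-\sigma^2-2\beta^T\mu+\beta^T(\Lambda+\mu\mu^T)\beta$, and $\Lambda\succeq(1-\rho^2)I$. With $\bar\mu=\mathbb E[\mu|\mathbf X]$, the posterior risk of any estimator is therefore at least

$$\Big(\frac{R}{1+R}-\frac{\|\bar\mu\|^2}{1-\rho^2}\Big)_+. \tag{7}$$

#### 4.3.2. Bound on the posterior mean

Condition on $\mathbf X_a=x$ with $\|x\|^2\le2n$. This inequality holds with probability at least $1/2$, and $\mathbf X_a$ is independent of the picks. Let $\mathbb P_0$ be the standard Gaussian law of the other columns, whose rows we denote by $z_i$. The likelihood ratio with respect to $\mathbb P_0$ is

$$\mathcal L_u=\prod_{i\le n}\prod_{j\le J}\phi_\rho(x_i,u_j^Tz_i),$$

where $\phi_\rho(x,\cdot)$ is the density of $\mathcal N(\rho x,1-\rho^2)$ with respect to $\mathcal N(0,1)$. Mehler's formula states that $\phi_\rho(x,y)=\sum_k\rho^kh_k(x)h_k(y)$, with $h_k$ the orthonormal Hermite polynomials.

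Let $u'$ come from an independent draw with $N_j$ common picks in block $j$, and set $r_j=\rho^2N_j/w$. Under $\mathbb P_0$, the variables $u_j^Tz_i$ and $u_j'^Tz_i$ have correlation $N_j/w$. Hence

$$\mathbb E_0[\mathcal L_u\mathcal L_{u'}]=\prod_{i,j}\phi_{r_j}(x_i,x_i)=\prod_j(1-r_j^2)^{-n/2}\exp\Big(\frac{r_j\|x\|^2}{1+r_j}\Big)\le\prod_j(1-r_j)^{-3n}.$$

We have $1-\rho^2t\ge(1-\rho^2)^t$ for $t\in[0,1]$. The last product is thus at most $A^N$, where $A=\pi^{1/4}$ and $N=\sum_jN_j$ is binomial with parameters $(Jw,1/M)$. As $\mu^T\mu'=\rho^2N/w$, the Cauchy–Schwarz inequality gives

$$\mathbb E\big[\|\bar\mu\|\,\big|\,x\big]^2=\Big(\mathbb E_0\big\|\mathbb E_u[\mu\mathcal L_u]\big\|\Big)^2\le\frac{\rho^2}{w}\,\mathbb E[NA^N]\le J\rho^2\,\frac AM\,e^{dA/M}.$$

#### 4.3.3. Conclusion

By Markov's inequality, with probability at least $1/4$,

$$\frac{\|\bar\mu\|^2}{1-\rho^2}\le4R\,\frac AM\,e^{dA/M}\le\frac{R}{2(1+R)}.$$

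The second inequality uses $1+R\le J/(1-\rho^2)\le dA$, $d/M\le2/\pi$ and $\pi\ge400$. By (7), the Bayes risk is at least $R\sigma^2/8$. Since $J\ge d/(2w)$,

$$\mathcal R(d,w)\ge\frac{d}{16w}\big(\pi^{w/(12n)}-1\big).$$

We conclude with $e^t-1\ge te^{t/2}$. ∎

### 4.4. Proof of Theorem 3.5

Set $L_0=2064$ and $c_0=1/(2L_0)$. If $d\le r$ or $r\lambda>c_0$, the result follows from Theorem 3.2 with $D=r$. We therefore assume $d>r$ and $r\lambda\le c_0$, and we take the decomposition of Lemma 4.2 with $s=r$.

Let $k\ge1$ be an integer, chosen below, such that $\eta:=kr\lambda\le c_0$. In particular $kr\le n/4$. We compare the empirical gap and the population gap

$$h(S)=1-\frac{\|\varepsilon\|^2}{\mathrm{RSS}_S},\qquad\gamma(S)=1-\frac{\sigma^2}{v_S}.$$

#### 4.4.1. A good event

Fix $S$ with $|S|\le kr$ and set $g=\gamma(S)/\sigma^2$. Let $u_t$ be as in Lemma 4.1 and $\bar u=\sum_tu_t$. By (3),

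$$\bar u_a=\|\bar u\|_\Sigma^2=\sum_t\|u_t\|_\Sigma^2=g.$$

Let $\hat\omega=(e_a-\hat\beta_S)/\mathrm{RSS}_S$ and $f=\mathbf X(\theta_a-\beta_S)$. We use the following distributions.

- The vector $\Sigma\bar u$ vanishes on $S\cup\{a\}$, so $\mathbf X\bar u$ is independent of $\mathbf X\hat\omega$. Thus $\langle\mathbf X\hat\omega,\mathbf X\bar u\rangle=\xi\sqrt{g/\mathrm{RSS}_S}$, with $\xi$ standard Gaussian.
- We have $\sum_t\|\mathbf Xu_t\|^2=g\tau$, where $\tau$ is a convex combination of $\chi^2_n$ variables. By convexity, $\mathbb Ee^{\tau/4}\le2^{n/2}$.
- The vector $f\sim\mathcal N(0,(v_S-\sigma^2)I_n)$ is independent of $\varepsilon$. Thus $\langle\varepsilon,f\rangle=\sigma\|f\|\zeta$, with $\zeta$ standard Gaussian.

If $g=0$, we set $\xi=\tau=\zeta=0$. Let $\mathbb A$ be the event that $\|\varepsilon\|^2\ge n\sigma^2/2$ and that, for all $S$ with $|S|\le kr$,

$$\xi^2\vee\zeta^2\le8n\eta,\qquad\tau\le4n,\qquad\|f\|^2\le4n(v_S-\sigma^2).$$

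There are at most $p^{kr}=e^{n\eta}$ such sets. Chernoff bounds give

$$\mathbb P(\mathbb A^c)\le4p^{-3kr}+3e^{n\eta-n/16}\le L/n^3.$$

#### 4.4.2. Progress of one greedy step

We work on $\mathbb A$, with a set $S$ such that $h(S)>0$. Then $\mathrm{RSS}_S\ge n\sigma^2/2$. For any $S'$ of size less than $n$,

$$1/\mathrm{RSS}_{S'}=\max\big\{2u_a-\|\mathbf Xu\|^2:\ \mathrm{supp}(u)\subset S'\cup\{a\}\big\},$$

and for $S'=S$ the maximum is attained at $\hat\omega$. For $S'=S\cup B_t$, we try $u=\hat\omega+u_t/(4n)$. Summing over $t$ gives

$$\sum_t\Big(\frac1{\mathrm{RSS}_{S\cup B_t}}-\frac1{\mathrm{RSS}_S}\Big)\ge\frac{g-\xi\sqrt{g/\mathrm{RSS}_S}}{2n}-\frac{g\tau}{16n^2}\ge\frac1{4n}\Big(\frac g2-\frac{2\xi^2}{\mathrm{RSS}_S}\Big)\ge\frac{\gamma(S)-64\eta}{8n\sigma^2}.$$

The left-hand side is non-negative, so multiplying it by $\|\varepsilon\|^2\ge n\sigma^2/2$ yields

$$\sum_t\big[h(S)-h(S\cup B_t)\big]\ge\frac{\gamma(S)-64\eta}{16}. \tag{8}$$

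Next, $\mathrm{RSS}_S\le\|\varepsilon+f\|^2\le\|\varepsilon\|^2+2\|f\|^2+\sigma^2\zeta^2$, whence $h(S)\le16(v_S/\sigma^2-1)+16\eta$. If $v_S\le2\sigma^2$, this implies

$$h(S)\le32\gamma(S)+16\eta. \tag{9}$$

If $v_S>2\sigma^2$, then (9) holds because $\gamma(S)>1/2$ and $h(S)<1$.

There are at most $18d/r$ bags. By (8) and (9), one of them decreases $h$ by at least $\alpha(h(S)-L_0\eta)$, where $\alpha=r/(9216\,d)$. The greedy step does at least as well, and it never increases $h$. Hence, for all $j<k$,

$$\big(h(S_{j+1})-L_0\eta\big)_+\le(1-\alpha)\big(h(S_j)-L_0\eta\big)_+.$$

#### 4.4.3. Conclusion

Since $h(S_0)<1$, we get $1-h(S_k)\ge(1-L_0\eta)(1-e^{-\alpha k})$. We also have $L_0\eta\le1/2$, and $y_{|S_k|}\le L\eta$ by Lemma 4.3. Therefore, on $\mathbb A$,

$$\widehat C\le\mathrm{Crit}(S_k)\le\|\varepsilon\|^2\Big[1+L_K\Big(\eta+\frac1{e^{\alpha k}-1}\Big)\Big].$$

Set $l=\log\big(e+1/((d+1)\lambda)\big)$ and choose $k=\lfloor c_0/(r\lambda)\rfloor\wedge\lceil l/\alpha\rceil$. Then $\eta\le Ld\lambda l$. If $k$ equals the first term, $(e^{\alpha k}-1)^{-1}\le(\alpha k)^{-1}\le Ld\lambda$. If it equals the second, $(e^{\alpha k}-1)^{-1}\le(d+1)\lambda$.

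By Proposition 3.1, $\mathcal F_r$ contains a fixed set $B$ with $v_B\le18d\sigma^2$, and $y_{|B|}\le L$ since $r\lambda\le c_0$. Hence $(\mathbb E\widehat C^3)^{1/3}\le L_Knd\sigma^2$, and Hölder's inequality gives $\mathbb E[\widehat C\mathbf 1_{\mathbb A^c}]\le L_Kd\sigma^2$. Inserting these bounds in (4) yields $R_a(\tilde\theta_a)\le L_K\sigma^2d\lambda l$. ∎

### 4.5. Proof of Theorem 3.6

Set $m=2n$. A *$G$-form* is a linear combination of the squares $x_b^2$ and of the products $x_bx_c$ over the edges of $G$. If a quadratic form $q$ is positive definite on a subspace $V\subset\mathbb R^p$, we write $\mathcal N_V(q)$ for the law on $V$ with density proportional to $e^{-q/2}$.

We embed an unrestricted $m$-dimensional regression in $G$. Realizing a minor by large weights is a device of [4, 14], and the triangular grid comes from Colin de Verdière [4]. Here we must also check that the auxiliary nodes, which are observed, reveal nothing about the regression.

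#### 4.5.1. A singular model

Let $q_1$ be the sum of $x_b^2$ over the nodes $b\ne a$ lying in no $Z_{ij}$, and of $(x_b-x_c)^2$ over the edges inside the sets $Z_{ij}$. On the zero set $V_1$ of $q_1$, a vector $x$ takes a constant value $x_{ij}$ on each $Z_{ij}$. Using the edges between these sets, we find a $G$-form $q_2$ whose restriction to $V_1$ is

$$\sum_{i<j}(x_{ij}-x_{i,j-1}-x_{i+1,j})^2.$$

Its zero set $V_2\subset V_1$ contains $e_a$. It has free coordinates $x_a$ and $z=(x_{11},\dots,x_{mm})$, and on $V_2$ we have $x_{ij}=\sum_{k=i}^j\binom{j-i}{k-i}z_k$.

Every quadratic form on $V_2$ is the restriction of a $G$-form. Indeed, $x_a^2$ and $z_i^2$ are squares of coordinates, and $x_az_i$ comes from an edge between $a$ and $Z_{ii}$. For $i<j$, the square $x_{ij}^2$ equals $2z_iz_j$ plus terms $z_kz_l$ with $|k-l|<j-i$. Induction on $j-i$ thus gives all the products $z_iz_j$.

For $u$ in the unit sphere of $\mathbb R^m$, we can therefore choose a $G$-form $q^u$, continuous in $u$, whose restriction to $V_2$ is $\|z\|^2+(x_a-u^Tz)^2/\eta$. Under $\mathcal N_{V_2}(q^u)$, the vector $z$ is standard Gaussian, and $X_a$ equals $u^Tz$ plus an independent noise of variance $\eta$.

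For a family of laws $(P_u)$, draw $u$ uniformly and then an $n$-sample of $P_u$. We call the family *$\delta$-hard* if every randomized estimator $\hat\beta$ satisfies

$$\mathbb P\Big(\mathrm{Var}_{P_u}\big(X_a-\hat\beta^TX\big)\ge\eta+\tfrac12\Big)\ge\delta,$$

the variance being taken over a new observation $X$.

The family $\mathcal N_{V_2}(q^u)$ is $1/4$-hard. To see this, write $\hat\beta^TX=\hat u^Tz$ on $V_2$, so that the variance equals $\eta+\|\hat u-u\|^2$. Let $u^\perp$ be the component of $u$ orthogonal to the $n$ observed vectors $z$. The posterior law is invariant under $u\mapsto u-2u^\perp$. Given the data and $\|u^\perp\|$, we thus have $\|\hat u-u\|\ge\|u^\perp\|$ with probability at least $1/2$. Finally, $\|u^\perp\|^2\ge1/2$ with probability $1/2$, because $m=2n$.

#### 4.5.2. Passing to a non-singular model

**Lemma 4.4.** *Let $q$ be a quadratic form that is non-negative on $V$, with zero set $V'\subset V$. Let $(\bar q^u)$ be a continuous family of forms that are positive definite on $V'$, and assume that $\mathcal N_{V'}(\bar q^u)$ is $\delta$-hard. For any $\delta'<\delta$ and all large $t$, the family $\mathcal N_V(\bar q^u+tq)$ is well defined and $\delta'$-hard. As $t\to\infty$, its covariance matrices converge to those of $\mathcal N_{V'}(\bar q^u)$, uniformly in $u$.*

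Apply the lemma to $V_2\subset V_1$, and then to $V_1\subset\mathbb R^p$. We obtain a $1/5$-hard family of non-singular laws with $\Sigma_{aa}\le2$, given by the $G$-forms $q^u+t_2q_2+t_1q_1$. These forms equal $1/\eta$ at $e_a$, so $\sigma_a^2=\eta$. The loss $\|\hat\beta-\theta_a\|_\Sigma^2$ is then at least $1/2$ with probability at least $1/5$. Hence $R_a(\hat\beta)\ge1/10$ for some $u$.

#### 4.5.3. Conclusion

We use the following theorem of Hodor, La, Micek and Rambaud [12], which builds on [16]. We state it as in [7, Theorem 9].

*Let $\mathcal H$ be a plane graph with $h$ vertices, and let $\mathcal T$ be a set of vertices on its outer face. If a pair $(G',S)$ has torso treewidth at least $3f(98304\,h^4)+2$, then $G'$ contains $\mathcal H$ as a minor, in such a way that the branch set of each vertex of $\mathcal T$ meets $S$.*

Here $f(k)$ is the largest treewidth of a graph with no $k\times k$ grid minor, and $f$ is bounded by a polynomial [3]. We take $\mathcal H=\Delta_{2n}$, its base for $\mathcal T$, $G'=G-a$ and $S=\mathrm{ne}(a)$. This proves the last claim. ∎

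### 4.6. Lemmas

#### Proof of Lemma 4.1

This is the classical inversion formula for decomposable models [15], applied to a marginal law. Adding $S$ to every bag preserves (D1)–(D3). Write $B'_t=S\cup B_t$, $C'_t=S\cup C_t$ and $H'=S\cup H$, and list the vertices of $T$ with parents first.

Let $t$ be a vertex other than the root. For $b\in H'\setminus C'_t$, (D2) shows that $T_b$ lies on one side of the edge joining $t$ to its parent. Along a path of $G_\Sigma$ avoiding $C'_t\cup\{a\}$, consecutive nodes of $H'$ share a bag by (D3), so they all lie on the same side. Hence $C'_t\cup\{a\}$ separates $B'_t\setminus C'_t$ from the remaining nodes of the earlier bags.

Write $\varphi_A$ for the density of $X_{A\cup\{a\}}$. The global Markov property gives

$$\varphi_{H'}=\prod_t\varphi_{B'_t}\Big/\prod_{t\ne\rm root}\varphi_{C'_t}.$$

Identifying the quadratic forms in the exponents and taking the $a$-th column, we get $\omega_{H'}=\sum_t\omega_{B'_t}-\sum_{t\ne\rm root}\omega_{C'_t}$. By (D1), $\omega_{H'}=\omega_{\Gamma\setminus\{a\}}$. Subtracting $\omega_S$ from both sides gives the result. ∎

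#### Proof of Lemma 4.2

We use closure under least common ancestors, a standard tool for tree decompositions [8]. Start from a rooted local decomposition with bags of size at most $w$. By duplicating bags, we may assume that every vertex has at most two children. Assign each $b\in\mathrm{ne}(a)$ to one vertex of $T_b$, and set $m=s-2w+1$, so that $s/3<m<d$.

Repeatedly choose a lowest vertex whose remaining subtree holds at least $m$ assigned neighbours, mark it, and discard that subtree. The set $M$ of marked vertices satisfies $1\le|M|\le d/m$, and each component of $T-M$ holds at most $m-1$ neighbours.

Let $M'$ be the closure of $M$ under least common ancestors, so that $|M'|\le2|M|-1$. A component $Q$ of $T-M'$ is adjacent to at most two vertices of $M'$. Indeed, there is at most one above it, and two below it would have their least common ancestor in $Q$. The top vertex of $Q$ is the root or a child of a vertex of $M'$, so there are at most $2|M'|+1$ components.

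Contract each component $Q$ to a single vertex. Its new bag $B_Q$ consists of the neighbours assigned to $Q$ and of the bags of the adjacent vertices of $M'$. The vertices of $M'$ keep their bags. We obtain at most $3|M'|+1\le6d/m\le18d/s$ bags, each of size at most $m-1+2w=s$. Their union $H'\subset H$ satisfies (D1).

We claim that if $b\in H'$ and $T_b$ meets $Q$, then $b\in B_Q$. If $T_b\not\subset Q$, then $T_b$ contains a vertex of $M'$ adjacent to $Q$. If $T_b\subset Q$, then $b$ can belong to $H'$ only as a neighbour assigned to $Q$. This proves the claim. The new vertices whose bags contain $b$ therefore form the image of $T_b$, together with some vertices adjacent to this image. Hence (D2) holds.

For (D3), take a path of $G-a$ between $b,c\in H'$ with no inner node in $H'$. Let $b=b_0,\dots,b_l=c$ be its nodes in $H$. Consecutive subtrees $T_{b_i}$ intersect, and those with $0<i<l$ avoid $M'$. So either $T_b$ and $T_c$ share a vertex of $M'$, or they meet the same component $Q$. In both cases $b$ and $c$ share a new bag. ∎

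#### Proof of Lemma 4.3

We have $y_0=0$, so let $s\ge1$. As $U$ stochastically dominates a $\chi_2^2$ variable,

$$\mathbb E(U-y_sV)_+\ge2\,\mathbb Ee^{-y_sV/2}=2(1+y_s)^{-q_s}.$$

With (2), this gives the first bound. Since $x_+\le2e^{x/4}$, we also have

$$\mathbb E(U-y_sV)_+\le2\cdot2^{(s+1)/2}(1+y_s/2)^{-q_s}.$$

Hence $(1+y_s/2)^{q_s}\le2(s+1)2^{(s+1)/2}p^s\le(8p)^s\le p^{2s}$. The second bound follows from $q_s\ge n/3$. ∎

#### Proof of Lemma 4.4

Let $V''$ be a complement of $V'$ in $V$, and write $x=x'+x''/\sqrt t$ with $x'\in V'$ and $x''\in V''$. As $V'$ is the kernel of $q$ on $V$,

$$(\bar q^u+tq)(x)=\bar q^u(x'+x''/\sqrt t)+q(x'').$$

The coefficients of this form in $(x',x'')$ converge, uniformly in $u$, to those of the positive definite form $\bar q^u(x')+q(x'')$. By compactness of the sphere, $\mathcal N_V(\bar q^u+tq)$ is well defined for large $t$, and its covariances converge as stated.

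For the same reason, its total variation distance to the law of $X'+X''/\sqrt t$ is at most some $\epsilon_t\to0$, uniformly in $u$. Here $X'\sim\mathcal N_{V'}(\bar q^u)$ and $X''\sim\mathcal N_{V''}(q)$ are independent. The law of $X''$ does not depend on $u$. An estimator for the new family can thus be simulated from a sample of the old one by adding independent noise, up to an error $n\epsilon_t$ in total variation.

Finally, for any vector $c$, the variance of $c^TX$ under the new law is

$$\max_{x\in V}\big\{2c^Tx-\bar q^u(x)-tq(x)\big\}\ \ge\ \max_{x\in V'}\big\{2c^Tx-\bar q^u(x)\big\},$$

and the right-hand side is its variance under the old law. The new family is therefore $(\delta-n\epsilon_t)$-hard. ∎
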